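# The Minimum Mean-Variance Spanning Set under Hidden Regime Switching: Exact Minimax Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** An investor who rebalances needs the assets that span the efficient frontier conditional on her information, which the econometrician does not observe. This paper determines how well the smallest such set can be learned from $T$ returns on $d$ assets. Information is an exogenous stationary Markov state with arbitrarily many values. Returns are unrestricted apart from mixing, sub-Gaussian tails and nondegeneracy, and the spanning set has at most $k$ assets, with $k$ fixed and known. Suppose that every regime continues with probability at least a known $\rho>1/2$. An explicit estimator then recovers the set once mean squared spanning errors exceed $T^{-\vartheta}$ times a power of $\log(dT)$, where $\vartheta=1-1/(2\rho)$. For reversible states whose autocorrelations are all at least a known $\kappa>0$, the same holds with $\vartheta=(2/\pi)\arctan\sqrt\kappa$. For $k,d\ge3$, neither exponent can be improved. The set is not identified at $\rho=1/2$, or when return shocks may feed back into the state. For fixed $d$, the same exponents govern estimation of the mean of every non-affine polynomial in the conditional first and second moments.

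**Keywords:** Conditioning information, Hidden Markov model, Minimax rate, Spanning test.

**JEL Codes:** C14, C22, G11.

## 1. Introduction

Spanning tests, beginning with Huberman and Kandel (1987), ask whether some assets can be discarded without moving the mean-variance frontier. Liao, Wang and Zhou (2025, hereafter LWZ) show that there is a unique smallest collection that must be kept, the minimum spanning set (MSS), and they estimate it from serially dependent returns. Their frontier is built from unconditional moments, so it describes an investor whose weights never change. When means and covariances are predictable, investors face a different frontier each period. An asset outside the MSS may then be needed at every date, and an asset inside it may never be needed.

We therefore study the *conditional* minimum spanning set (CMSS), the smallest collection that spans the frontier in almost every state of investors' information. The obstacle is the one raised by Hansen and Richard (1987): this information is unobserved, and conditional efficiency does not survive averaging over it. We ask how much can be learned about the CMSS without instruments or a parametric model, if the information is known to be persistent.

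The answer is an exact exponent. Let information be an exogenous stationary Markov state on an arbitrary space, and suppose that each regime continues with probability at least $\rho$. Assume that returns are mixing, conditionally sub-Gaussian and nondegenerate, and that the CMSS has at most $k\ge3$ members, with $\rho$ and $k$ fixed and known. For $\rho>1/2$ and $d\ge3$, the smallest mean squared spanning error that permits recovery is

$$T^{-\vartheta},\qquad \vartheta=1-\frac1{2\rho},$$

up to powers of $\log(dT)$. In terms of the minimal expected duration $D=1/(1-\rho)$, the exponent is $(D-2)/(2D-2)$. Any $D>2$ thus gives a polynomial rate, even if switches occur at a positive fraction of dates, no regime ever recurs, and $d$ is any power of $T$. At $D=2$ the CMSS is not identified. We also obtain the exact exponent for reversible states with autocorrelations bounded away from zero.

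Two difficulties have to be overcome. First, conditional spanning restricts products of many conditional moments evaluated at the *same* state, whereas each date supplies a single return vector. We multiply returns from different dates and extrapolate the gaps between those dates to zero. Extrapolating each gap separately would compound the sampling noise and make the exponent deteriorate with $k$. A sparse-grid combination of filters prevents this. Second, a matching lower bound requires markets with different spanning sets whose entire return histories are nearly indistinguishable. We construct them from persistent regimes that jointly imitate shocks lasting one period.

Earlier work on conditional efficiency uses observed instruments (Ferson, Foerster and Keim, 1993), slowly varying coefficients (Lewellen and Nagel, 2006; Ang and Kristensen, 2012), or parametric switching in the tradition of Hamilton (1989) (Ang and Bekaert, 2002). Mies (2022) estimates averages of nonlinear functions of local moments under local stationarity. The closest statistical literature concerns nonparametric hidden Markov models. With finitely many states, identification is established by Gassiat, Cleynen and Robin (2016) and Alexandrovich, Holzmann and Leister (2016), and rates by De Castro, Gassiat and Lacour (2016) and Abraham, Gassiat and Naulet (2023). With general states, Hu and Shum (2012) obtain identification under operator injectivity, and Gassiat, Le Corff and Lehéricy (2020) obtain identification and consistency under additive noise. Our contribution is the exact minimax exponent, with no bound on the number of states and no rank or separation condition on their return distributions.

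Several tools are borrowed. The pairing of a bounded analytic filter with a dual lower bound comes from Polyanskiy, Suresh and Wu (2017) and Polyanskiy and Wu (2019). The former use the same tangent-disc geometry for population recovery. Sparse grids are due to Smolyak (1963), and the spectral construction of reversible chains to Karlin and McGregor (1959). Random signs are a standard device in minimax testing (Ingster and Suslina, 2003).

Section 2 states the results, Section 3 works through an example, and Section 4 concludes. The Appendix contains the regularity conditions and proofs.

*Notation.* Let $\mathcal M_d\equiv\{1,\ldots,d\}$ and $\Lambda\equiv\log(dT)$. A subscript $A\subseteq\mathcal M_d$ selects a subvector or principal submatrix, and $\mathbf 1$ is a vector of ones. For a power series $f$, $|f|_1$ is the sum of the absolute values of its coefficients. The $L^b$ norm of a random variable is $\|\cdot\|_b$. The constant $C$ may change between lines, but does not depend on $T$, on the particular model, or on $d$ unless $d$ is fixed.

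## 2. Main Theory

Subsection 2.1 reduces conditional spanning to restrictions on products of conditional moments. Subsection 2.2 gives the estimator and the matching lower bound. Subsection 2.3 treats other functionals of investors' information.

### 2.1 Identification Condition

Let $(Z_t)$ be a stationary Markov chain on a standard Borel space, with kernel $K$ and marginal law $\pi$. Investors see $Z_t$ before the return vector $R_t\in\mathbb R^d$, $d\ge2$, is realized. The state is exogenous:

$$\text{given the whole path }(Z_s),\text{ the }R_t\text{ are independent and }R_t\sim P_{Z_t}.\tag{2.1}$$

The econometrician observes only $R_1,\ldots,R_T$. The state space, the kernel and the laws $P_z$ are unknown. Write $\mu(z)$ and $\Sigma(z)$ for the mean and the nonsingular covariance matrix of $P_z$. As in LWZ, a set $A$ spans the frontier at $z$ when $\Sigma(z)^{-1}\mu(z)$ and $\Sigma(z)^{-1}\mathbf 1$ are both supported on $A$.

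**Definition 1.** The CMSS is the smallest subset of $\mathcal M_d$ that spans the frontier at $\pi$-almost every $z$.

For nonempty $A$ and $j\notin A$, let $\alpha_{A,j}(z)$ and $\beta_{A,j}(z)$ be the intercept and slopes in the projection of $R_j$ on $(1,R_A)$ under $P_z$. Define

$$\mathcal E_{A,j}(z)\equiv\alpha_{A,j}(z)^2+\big(\mathbf 1^\top\beta_{A,j}(z)-1\big)^2,\qquad V_{A,j}\equiv\mathrm E\big[\det(\Sigma_A(Z_t))^2\,\mathcal E_{A,j}(Z_t)\big].$$

A *product moment with $J$ gaps* is a number

$$\theta=\mathrm E\big[m_0(Z_t)\,m_1(Z_t)\cdots m_J(Z_t)\big],\qquad m_l(z)\equiv\int\phi_l\,dP_z,\tag{2.2}$$

where each $\phi_l$ is a monomial in returns of degree zero, one or two.

**Lemma 1.** *Suppose that $\Sigma(z)$ is nonsingular and that conditional second moments are bounded. Then the CMSS exists, is unique and is nonempty. A nonempty set $A$ contains it if and only if $V_{A,j}=0$ for all $j\notin A$. If $|A|\le k$, then $V_{A,j}$ is a known signed sum of product moments with $2k+1$ gaps, and the number of terms is bounded by a function of $k$.*

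The task is therefore to learn (2.2). We use either of two notions of persistence.

**Assumption 1.** One of the following holds.

- (a) *Regime switching:* $K(z,\{z\})\ge\rho$ for all $z$, where $\rho\in(1/2,1)$.
- (b) *Reversible states:* the chain is time reversible, and $\mathrm{Corr}(f(Z_t),f(Z_{t+1}))\ge\kappa$ for every nonconstant $f\in L^2(\pi)$, where $\kappa\in(0,1)$.

The corresponding exponents are

$$\vartheta\equiv1-\frac1{2\rho}\ \text{ in case (a)},\qquad \vartheta\equiv\frac2\pi\arctan\sqrt\kappa\ \text{ in case (b)}.\tag{2.3}$$

Case (a) does not restrict where the state goes when it moves. Case (b) allows arbitrarily weak positive persistence. Neither case covers ordinary diffusions, whose transition operators have spectrum accumulating at zero.

Let $M_l$ denote multiplication by $m_l$ on $L^2(\pi)$. For integer gaps $g_1,\ldots,g_J\ge1$, (2.1) and the Markov property give

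$$\mathrm E\big[\phi_0(R_t)\,\phi_1(R_{t+g_1})\cdots\phi_J(R_{t+g_1+\cdots+g_J})\big]=\big\langle1,\ M_0K^{g_1}M_1\cdots K^{g_J}M_J1\big\rangle.\tag{2.4}$$

The left side is an observable moment. With all gaps set to zero, the right side equals $\theta$. So we need to approximate the identity operator by polynomials in $K$ with no constant term, which Assumption 1 makes possible. Neither the bound $\rho>1/2$ nor exogeneity can simply be dropped.

**Proposition 1.** *Let $d\ge3$. In each of the following cases, there are two models with the same law for the entire return process and different CMSSs.*

*(i) Condition (2.1) holds, and Assumption 1(a) is weakened to $\rho=1/2$.*

*(ii) Assumptions 1(a) and 1(b) hold with any prescribed $\rho,\kappa<1$, but (2.1) is weakened to the requirement that $R_t$ have law $P_{Z_t}$ given $(Z_s)_{s\le t}$ and $(R_s)_{s<t}$.*

### 2.2 Estimation and Inference of the Conditional Minimum Spanning Set

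Put $a\equiv2\vartheta\in(0,1)$. For integers $n\ge0$, define functions on the open unit disc by

$$q_n(\lambda)\equiv\exp\Big(-\frac{2n(1-a)\lambda}{1-\lambda}\Big)\ \text{ in case (a)},\qquad q_n(\lambda)\equiv\frac{\cosh\big(\frac{2n}{\pi}\arccos u_\kappa(\lambda)\big)}{\cosh(an)}\ \text{ in case (b)},$$

where $u_\kappa(\lambda)\equiv\frac{1-\kappa}{1+\kappa}\cdot\frac{1+\lambda}{1-\lambda}$. Each has an expansion $q_n(\lambda)=1+\sum_{g\ge1}c_{n,g}\lambda^g$ with real coefficients. Set

$$N\equiv\lceil\tfrac12\log T\rceil,\qquad r\equiv1-N^{-2},\qquad L\equiv3N^3,\qquad p_{n,g}\equiv-c_{n,g}r^g.$$

The polynomial $p_n(\lambda)\equiv\sum_{g=1}^Lp_{n,g}\lambda^g$ has no constant term, and $p_0=0$. As $n$ grows, $p_n(K)$ approaches the identity while the coefficients of $p_n$ grow. We make the $J$ gaps share one budget $N$ by using the weights

$$w(g_1,\ldots,g_J)\equiv\sum_{\substack{n_1,\ldots,n_J\ge1\\ n_1+\cdots+n_J\le N}}\ \prod_{l=1}^J\big(p_{n_l,g_l}-p_{n_l-1,g_l}\big).\tag{2.5}$$

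The estimator of (2.2) is $\hat\theta\equiv(T-JL)^{-1}\sum_{t=1}^{T-JL}W_t$, where

$$W_t\equiv\sum_{g\in\{1,\ldots,L\}^J}w(g)\,\phi_0(R_t)\,\phi_1(R_{t+g_1})\cdots\phi_J(R_{t+g_1+\cdots+g_J}).\tag{2.6}$$

**Algorithm: A Gap-Extrapolation Procedure for the CMSS**

Step **1**. Given $k$ and either $\rho$ or $\kappa$, compute (2.5) with $J=2k+1$.

Step **2**. For each $A$ with $1\le|A|\le k$ and each $j\notin A$, form $\hat V_{A,j}$ by replacing every product moment in Lemma 1 with its estimator.

Step **3**. Accept $A$ if $\hat V_{A,j}\le cv_T\equiv T^{-\vartheta}\Lambda^{8k+10}$ for all $j\notin A$.

Step **4**. Let $\widehat{\mathrm{CMSS}}$ be the intersection of the accepted sets, or the empty set if none is accepted.

The procedure does not estimate the regimes, their number or the switching dates. Its power depends on

$$\Delta\equiv\min_{\substack{1\le|A|\le k\\ A\not\supseteq\mathrm{CMSS}}}\ \max_{j\notin A}\ \mathrm E\big[\mathcal E_{A,j}(Z_t)\big],$$

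which measures how close an incomplete set comes to spanning. When $k\ge d-1$, the choice $A=\mathcal M_d\setminus\{i\}$ gives a conditional analogue of the leave-one-out signal in LWZ.

The theorems use Assumption 2 in the Appendix. It requires strong mixing on a time scale of at most $\log T$, conditionally sub-Gaussian returns, nondegeneracy of any $k$ assets, and $|\mathrm{CMSS}|\le k$. A constant $B$ quantifies the first three requirements.

**Theorem 1.** *Fix $k$, $B$ and either $\rho$ or $\kappa$, and run the algorithm with these values. Uniformly over $d\ge2$ and over models satisfying (2.1) and Assumptions 1 and 2,*

$$\mathrm P\big(\widehat{\mathrm{CMSS}}\subseteq\mathrm{CMSS}\big)\to1\quad\text{as }T\to\infty.$$

*Uniformly over those models that also satisfy $\Delta\ge T^{-\vartheta}\Lambda^{8k+11}$,*

$$\mathrm P\big(\widehat{\mathrm{CMSS}}=\mathrm{CMSS}\big)\to1.$$

**Theorem 2.** *Fix $k\ge3$ and either case of Assumption 1, and let $B$ be sufficiently large given $k$. For all large $T$ and every $d\ge3$, there are two models satisfying (2.1) and Assumptions 1 and 2 such that:*

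*(i) their CMSSs are $\{1,2\}$ and $\{1,2,3\}$;*

*(ii) both have $\Delta\ge T^{-\vartheta}(\log T)^{-C}$;*

*(iii) the total variation distance between their laws for $(R_1,\ldots,R_T)$ tends to zero.*

*Consequently, every estimator of the CMSS is wrong with probability at least $1/2-o(1)$ in one of these models.*

Together, the theorems show that for $k,d\ge3$ and $\log d=T^{o(1)}$, the minimax boundary for exact recovery is $\Delta=T^{-\vartheta+o(1)}$. The exponent depends on persistence alone. With monthly data and expected regime durations of at least a year, case (a) gives $\vartheta=5/11$. For comparison, LWZ recover the unconditional MSS for fixed $d$ when the squared signal dominates $T^{-1}$.

The models in Theorem 2 have only $O(\log^2T)$ regimes, and returns in each regime are a mixture of two known normal laws. The loss therefore comes from the unknown dynamics of the state. The direction of time also matters. A reversible chain satisfying (a) satisfies (b) with $\kappa=2\rho-1$, and

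$$\frac2\pi\arctan\sqrt\kappa>\frac{\kappa}{1+\kappa}=1-\frac1{2\rho}.$$

Knowing that switching is reversible thus strictly improves the attainable exponent.

### 2.3 Other Applications

Fix $d$, and let $m(z)$ list the distinct first and second raw moments of $P_z$. Many quantities of interest have the form $\theta_\Psi\equiv\mathrm E[\Psi(m(Z_t))]$ for a polynomial $\Psi$. One is $\mathrm E[\mu_i(Z_t)^2]$, which together with $\mathrm E[R_{i,t}]$ determines the variance of investors' expected returns. Another, for excess returns with the market as asset 1, is

$$\mathrm E\big[\big(\Sigma_{11}(Z_t)\mu_j(Z_t)-\Sigma_{1j}(Z_t)\mu_1(Z_t)\big)^2\big].$$

This vanishes exactly when the conditional CAPM prices asset $j$.

If $\Psi$ is affine, then $\theta_\Psi$ is an ordinary unconditional moment. All other polynomials share one minimax exponent.

**Theorem 3.** *Fix $d$ and a non-affine polynomial $\Psi$. Consider the models satisfying (2.1), either case of Assumption 1 with a known parameter, and Assumption 2 with $k=d$ and $B$ sufficiently large. Some estimator has error at most $T^{-\vartheta}(\log T)^C$ with probability tending to one, uniformly over this class. Conversely,*

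$$\liminf_{T\to\infty}\ \inf_{\tilde\theta}\ \sup\ \mathrm P\big(|\tilde\theta-\theta_\Psi|\ge T^{-\vartheta}(\log T)^{-C}\big)\ge\frac12,$$

*where the infimum is over all estimators and the supremum is over the class.*

## 3. An Analytical Example

This section describes a family of markets that separates the MSS from the CMSS. It is also used to prove Proposition 1 and Theorem 2.

### 3.1 The Setting

Fix $d\ge3$ and $x_0\in(0,1]$. Let

$$R_1=\xi_1,\qquad R_2=\xi_1+U,\qquad R_3=\xi_1+Y,\qquad R_j=\xi_1+\xi_j\quad(j\ge4),$$

where the $\xi_j$ are independent standard normal variables, independent of $(U,Y)$. Define two laws $G_0$ and $G_1$ for $R$ by taking $(U,Y)$ jointly normal with the following moments.

| | $\mathrm EU$ | $\mathrm EY$ | $\mathrm EU^2$ | $\mathrm EY^2$ | $\mathrm E[UY]$ |
|---|---|---|---|---|---|
| $G_0$ | $1$ | $0$ | $5$ | $5$ | $0$ |
| $G_1$ | $2$ | $(1+x_0)/5$ | $5$ | $5$ | $1$ |

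For $x\in[0,1]$, put $G_x\equiv(1-x)G_0+xG_1$, and let $\Gamma_x$ be the covariance matrix of $(U,Y)$ under $G_x$. Since $(1-x)\Gamma_0+x\Gamma_1\preceq\Gamma_x\preceq10I$, its eigenvalues are bounded away from zero and infinity, uniformly in $x$ and $x_0$.

The covariance matrix of returns is $\Sigma=\mathbf 1\mathbf 1^\top+\mathrm{diag}(0,\Gamma_x,I_{d-3})$, which is nonsingular. For any $v$ with at most $k+3$ nonzero entries,

$$v^\top\Sigma v\ge(\mathbf 1^\top v)^2+C^{-1}\sum_{i\ge2}v_i^2\ge c_k\|v\|^2,\tag{3.1}$$

where $c_k>0$ depends only on $k$.

### 3.2 Conditional and Unconditional Spanning Sets

Direct multiplication gives $\Sigma^{-1}\mathbf 1=(1,0,\ldots,0)^\top$ and

$$\Sigma^{-1}\mu=(-\omega_2-\omega_3,\ \omega_2,\ \omega_3,\ 0,\ldots,0)^\top,\qquad(\omega_2,\omega_3)^\top\equiv\Gamma_x^{-1}(\mathrm EU,\mathrm EY)^\top.$$

In particular,

$$\omega_3=\frac{\mathrm EU^2\,\mathrm EY-\mathrm E[UY]\,\mathrm EU}{\det\Gamma_x}=\frac{x(x_0-x)}{\det\Gamma_x},\tag{3.2}$$

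and $\omega_2\to1/4$ as $x\to0$, uniformly in $x_0$. Asset 3 is redundant exactly when $x\in\{0,x_0\}$.

Take $x_0=1/2$, and let $x$ follow a symmetric two-state chain of any persistence. If the states are $\{0,1/2\}$, asset 3 is never needed. The unconditional law is $G_{1/4}$, however, so asset 3 belongs to the MSS. If the states are $\{1/4,3/4\}$, asset 3 is needed at every date. The unconditional law is now $G_{1/2}$, so the MSS excludes it.

## 4. Conclusion

For an exogenous Markov state with a known persistence bound, and under the regularity and size conditions of Assumption 2, returns alone reveal the conditional minimum spanning set at a polynomial rate. For $k,d\ge3$, the exponents in (2.3) are the best possible. For fixed $d$, they also apply to the mean of every non-affine polynomial in the conditional moments.

These results settle exponents only. The logarithmic factors are crude, and we make no claim that the critical value is well calibrated at usual sample sizes. Finite-sample calibration and a growing bound $k$ remain open. Leverage effects are excluded by (2.1), and Proposition 1(ii) shows that admitting them requires some restriction beyond persistence.

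# Appendix

## A.1 Proofs of the Main Results

**Assumption 2.** For a fixed $B\ge1$ and a fixed integer $k\ge1$:

- (i) the strong mixing coefficients of $(R_t)$ satisfy $\mathrm{mix}(h)\le B\exp(-h/\log T)$;
- (ii) $\int\exp(R_i^2/B)\,dP_z\le2$ for all $i$ and $z$;
- (iii) $\Sigma(z)$ is nonsingular, and $\Sigma_A(z)\succeq B^{-1}I$ whenever $|A|\le k$, for all $z$;
- (iv) $|\mathrm{CMSS}|\le k$.

For large $T$, part (i) is implied by the geometric mixing assumed in LWZ. Part (iii) bounds only small submatrices and so permits pervasive factors. Part (iv) is no restriction when $k=d$.

**Proof of Lemma 1.** A set spans at almost every $z$ if and only if it contains

$$\big\{i:\ \text{with positive }\pi\text{-probability},\ (\Sigma(z)^{-1}\mu(z))_i\ne0\text{ or }(\Sigma(z)^{-1}\mathbf 1)_i\ne0\big\}.$$

This set is therefore the unique CMSS. It is nonempty because $\Sigma(z)^{-1}\mathbf 1\ne0$.

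Fix $z$. By the block form of the equation $\Sigma\omega=v$, the vector $\Sigma^{-1}v$ is supported on $A$ if and only if $v_j=\beta_{A,j}^\top v_A$ for all $j\notin A$. Taking $v=\mu$ and $v=\mathbf 1$ gives the Huberman–Kandel condition: $A$ spans at $z$ if and only if $\mathcal E_{A,j}(z)=0$ for all $j\notin A$. Since $\det\Sigma_A(z)>0$, the second claim follows.

Let $\tilde R_A\equiv(1,R_A^\top)^\top$ and $Q_A\equiv\int\tilde R_A\tilde R_A^\top dP_z$. Then $\det Q_A=\det\Sigma_A$, and

$$\det(Q_A)\,(\alpha_{A,j},\beta_{A,j}^\top)^\top=\mathrm{adj}(Q_A)\int\tilde R_AR_j\,dP_z.$$

Hence $\det(\Sigma_A)\alpha_{A,j}$ and $\det(\Sigma_A)(\mathbf 1^\top\beta_{A,j}-1)$ are signed sums of products of $|A|+1$ conditional moments. Squaring gives products of at most $2k+2$ moments. Padding with the monomial $1$ and taking expectations proves the last claim. *Q.E.D.*

**Proof of Proposition 1.** Use the laws of Section 3. The one-state model with return law $G_{x_0/2}$ has asset 3 in its CMSS, by (3.2). A model with states $\{0,x_0\}$ and $P_z=G_z$ does not. It suffices to make the latter generate independent returns with law $G_{x_0/2}$.

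For (i), draw the states independently and uniformly. Each regime then continues with probability $1/2$.

For (ii), start from the uniform law. Given $Z_t$, draw a label $X_t\sim\mathrm{Bernoulli}(Z_t)$ and then $R_t\sim G_{X_t}$. If $Z_t=0$, switch with probability $x_0/2$. If $Z_t=x_0$, switch with probability $1/2$ when $X_t=1$, and stay when $X_t=0$. The state is a symmetric Markov chain with switching probability $x_0/2$ and autocorrelation $1-x_0$. It satisfies both cases of Assumption 1 for small $x_0$.

Suppose that $Z_t$ is uniform and independent of past returns. For each of the two states $z$, the pair $(X_t,Z_{t+1})$ equals $(1,z)$ with probability $x_0/4$ and $(0,z)$ with probability $1/2-x_0/4$, independently of past returns. Thus $R_t\sim G_{x_0/2}$ is independent of past returns, and $Z_{t+1}$ is uniform and independent of returns up to date $t$. Induction completes the proof. *Q.E.D.*

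**Proof of Theorem 1.** Step 2 estimates at most $Cd^{k+1}$ product moments. Apply Lemma A2 with $J=2k+1$ and $c=k+2$. By a union bound, with probability at least $1-C/T$,

$$\max_{A,j}|\hat V_{A,j}-V_{A,j}|\le CT^{-\vartheta}\Lambda^{8k+9}.$$

Since $\Lambda\ge\log T$, the right side is below $cv_T$ for large $T$, uniformly in $d$. On this event the CMSS is accepted, by Lemma 1 and Assumption 2(iv). This proves the first claim.

Now let $A\not\supseteq\mathrm{CMSS}$ with $1\le|A|\le k$. Assumption 2(iii) and the signal condition give

$$\max_{j\notin A}V_{A,j}\ge B^{-2k}\Delta\ge B^{-2k}\Lambda\,cv_T>2cv_T$$

for large $T$. So $A$ is rejected on the same event. Every accepted set then contains the CMSS, which proves the second claim. *Q.E.D.*

**Proof of Theorem 2.** Take Models I and II of Lemma A5, with $\varepsilon=T^{-1/4}H^{-2}$ and with the laws $G_0,G_1$ of Section 3 for $x_0=1/H$. They satisfy (2.1) and Assumptions 1 and 2(i). Their total variation distance is at most $CH^{-2}+T^{-2}$, which proves (iii). Assumptions 2(ii) and 2(iii) hold for large $B$, by (3.1) and because the normal components have bounded means and variances.

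In both models, returns in each state have law $G_x$ with $x\le3x_0/2\to0$. Hence $(\Sigma^{-1}\mathbf 1)_1=1$ and $\omega_2\ge1/8$ in every state, while assets $j\ge4$ are always redundant. In Model I, $x\in\{0,x_0\}$, so $\omega_3=0$. In Model II, $x=x_0(1\pm\delta)$ with probability at least $1/3$. By (3.2) and Lemma A4,

$$\mathrm E[\omega_3^2]\ge C^{-1}x_0^4\delta^2\ge\varepsilon^{2a}(\log T)^{-C}\ge T^{-\vartheta}(\log T)^{-C}.$$

This proves (i) and verifies Assumption 2(iv).

To prove (ii), let $A$ be a nonempty set with $|A|\le k$ that omits some $i\in\mathrm{CMSS}$. Put $F\equiv\{1,2,3\}\setminus A$. For $v\in\{\mu,\mathbf 1\}$, the vector $\Sigma^{-1}v$ is supported on $A\cup F$. Block elimination gives

$$(v_j-\beta_{A,j}^\top v_A)_{j\in F}=\Omega\,(\Sigma^{-1}v)_F,$$

where $\Omega$ is the Schur complement of $\Sigma_A$ in $\Sigma_{A\cup F}$. By (3.1), $\Omega\succeq c_kI$. Therefore, in every state,

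$$\sum_{j\in F}\mathcal E_{A,j}\ge c_k^2\big[(\Sigma^{-1}\mu)_i^2+(\Sigma^{-1}\mathbf 1)_i^2\big].$$

Taking expectations and using $|F|\le3$ proves (ii). Finally, by (i) and (iii), the two error probabilities of any estimator sum to at least $1-o(1)$. *Q.E.D.*

**Proof of Theorem 3.** The upper bound follows from Lemma A2, since $\theta_\Psi$ is a fixed linear combination of product moments.

For the lower bound, note that the moment vectors of normal laws near $N(0,I_d)$ contain an open ball. A polynomial that is affine along every segment of a ball is affine. So there are two such normal laws $G_0,G_1$ for which the value $\psi(x)$ of $\Psi$ at the moments of $(1-x)G_0+xG_1$ is a non-affine polynomial in $x$. These mixtures satisfy Assumptions 2(ii) and 2(iii) for large $B$.

Take Models I and III of Lemma A5 with these laws and $\varepsilon=T^{-1/2}H^{-2}$. Their total variation distance tends to zero. Let $\psi_1(x)\equiv(\psi(x)-\psi(0))/x$. By (A.4), their values of $\theta_\Psi$ are

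$$\psi(0)+\pi_0(o)\,x_0\,\psi_1\big(x_0(1+s\delta)\big),\qquad s=0,1.$$

The polynomial $\psi_1$ is nonconstant, so $|\psi_1'(x)|\ge x^C$ for all small $x>0$. By the mean value theorem, the two values differ by at least $\delta(\log T)^{-C}\ge T^{-\vartheta}(\log T)^{-C}$. Any estimator has error at least half this difference with probability at least $1/2-o(1)$ in one of the models. *Q.E.D.*

## A.2 Auxiliary Lemmas

Lemmas A1 and A2 give the upper bound, and Lemmas A3–A5 construct the models for the lower bound. All statements are for sufficiently large $T$.

**Lemma A1.** *Under Assumption 1, for $0\le n\le N$,*

$$\|I-p_n(K)\|\le Ce^{-an}\qquad\text{and}\qquad|p_n|_1\le2N^2e^{(1-a)n},$$

*where the first norm is the operator norm on $L^2(\pi)$.*

**Proof.** We first show that $q_n$ is analytic on the open unit disc, with $q_n(0)=1$ and $|q_n|\le2e^{(1-a)n}$. In case (a), this follows from $\mathrm{Re}\,[2\lambda/(1-\lambda)]\ge-1$.

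In case (b), $u_\kappa$ maps the disc onto the right half-plane, where $0\le\mathrm{Re}\arccos u\le\pi/2$. The boundary values of $\arccos u$ on the two sides of $[1,\infty)$ are purely imaginary and opposite. Since $\cosh$ is even, $q_n$ extends continuously, and hence analytically, across this cut. Its modulus is at most $\cosh(n)/\cosh(an)\le2e^{(1-a)n}$. Also $\arccos u_\kappa(0)=2\arctan\sqrt\kappa=\pi a/2$, so $q_n(0)=1$.

Cauchy's estimate now gives $|c_{n,g}|\le2e^{(1-a)n}$. Summing against $r^g$ proves the bound on $|p_n|_1$. It also gives

$$\sup_{|\lambda|\le1}|1-p_n(\lambda)-q_n(r\lambda)|\le2e^NN^2r^L\le2N^2e^{-2N}\le Ce^{-N}.\tag{A.1}$$

In case (a), write $K=\rho I+(1-\rho)\tilde K$. The kernel $\tilde K$ is Markov and preserves $\pi$, so it is a contraction on $L^2(\pi)$. If $\lambda=\rho+(1-\rho)y$ with $|y|\le1$, then $r\lambda=r\rho+(1-r\rho)y'$ with $|y'|<1$. Since $\mathrm{Re}\,(1-y')^{-1}\ge1/2$,

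$$\mathrm{Re}\,\frac{2r\lambda}{1-r\lambda}\ge\frac1{1-r\rho}-2\ge\frac a{1-a}-CN^{-2}.$$

Thus $|q_n(r\lambda)|\le Ce^{-an}$. Von Neumann's inequality states that $\|f(\tilde K)\|\le\sup_{|y|\le1}|f(y)|$ for any polynomial $f$ and any Hilbert space contraction $\tilde K$. Together with (A.1), it proves the claim.

In case (b), $K$ is self-adjoint with spectrum in $[\kappa,1]$. On this interval, $u_\kappa(r\lambda)$ is real and at least $1-CN^{-2}$. Its arccosine is therefore either purely imaginary, or real and at most $C/N$. In both cases the numerator of $q_n(r\lambda)$ is bounded by $C$. The spectral theorem and (A.1) finish the proof. *Q.E.D.*

**Lemma A2.** *Fix $J\ge1$ and $c\ge1$. Under (2.1) and Assumptions 1, 2(i) and 2(ii), every product moment with $J$ gaps satisfies*

$$\mathrm P\big(|\hat\theta-\theta|>CT^{-\vartheta}\Lambda^{4J+5}\big)\le(dT)^{-c}.$$

**Proof.** *Bias.* Let $D_n\equiv p_n(K)-p_{n-1}(K)$. Lemma A1 gives $\|D_n\|\le Ce^{-an}$, and Assumption 2(ii) gives $\|M_l\|\le C$. By (2.4)–(2.6),

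$$\mathrm EW_t=\sum_{n_1+\cdots+n_J\le N}\big\langle1,\ M_0D_{n_1}M_1\cdots D_{n_J}M_J1\big\rangle.$$

Extend the sum to all of $\{1,\ldots,N\}^J$. This adds at most $N^J$ terms, each bounded by $Ce^{-a(n_1+\cdots+n_J)}\le Ce^{-aN}$. The extended sum telescopes to $\langle1,M_0p_N(K)M_1\cdots p_N(K)M_J1\rangle$. Replacing the factors $p_N(K)$ by $I$ one at a time changes this by at most $Ce^{-aN}$ and yields $\theta$. Hence

$$|\mathrm E\hat\theta-\theta|\le CN^Je^{-aN}\le CN^JT^{-\vartheta}.\tag{A.2}$$

*Moments.* By Lemma A1 and the constraint in (2.5),

$$\sum_g|w(g)|\le CN^{3J}e^{(1-a)N}.$$

Let $b\equiv c\Lambda\ge2$. Assumption 2(ii) gives $(\int|\phi_l|^{2b}dP_z)^{1/(2b)}\le Cb$. The dates in each product in (2.6) are distinct, so its factors are independent given the states. Thus $\bar W_t\equiv W_t-\mathrm EW_t$ satisfies

$$\|\bar W_t\|_{2b}\le Cb^{J+1}N^{3J}e^{(1-a)N}.\tag{A.3}$$

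*Fluctuations.* Let $\mathcal F_t\equiv\sigma(R_s:s\le t)$, and for $h\ge0$ put

$$\chi_{t,h}\equiv\mathrm E[\bar W_t\mid\mathcal F_{t+JL-h}]-\mathrm E[\bar W_t\mid\mathcal F_{t+JL-h-1}].$$

McLeish (1975, Lemma 2.1) shows that a centered variable $X$ satisfies $\|\mathrm E[X\mid\mathcal F]\|_b\le6\gamma^{1/(2b)}\|X\|_{2b}$, where $\gamma$ is the strong mixing coefficient between $\mathcal F$ and $\sigma(X)$. Since $\bar W_t$ is a function of $R_t,\ldots,R_{t+JL}$, we may take $\gamma\le\mathrm{mix}(h-JL)$ for $h>JL$. For $h\le JL$ we use $\|\chi_{t,h}\|_b\le2\|\bar W_t\|_{2b}$. It follows that $\bar W_t=\sum_{h\ge0}\chi_{t,h}$ in $L^b$, and

$$\sum_{h\ge0}\|\chi_{t,h}\|_b\le C(L+b\log T)\|\bar W_t\|_{2b}\le C\Lambda^3\|\bar W_t\|_{2b}.$$

For fixed $h$, the $\chi_{t,h}$ are stationary martingale differences. Burkholder's (1988) inequality gives $\|\sum_{t\le n}\chi_{t,h}\|_b\le b\sqrt n\,\|\chi_{1,h}\|_b$. Summing over $h$ and using (A.3), we obtain

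$$\|\hat\theta-\mathrm E\hat\theta\|_b\le C\Lambda^{4J+5}e^{(1-a)N}T^{-1/2}\le C\Lambda^{4J+5}T^{-\vartheta}.$$

By Markov's inequality, a deviation exceeding $e$ times this bound has probability at most $e^{-b}=(dT)^{-c}$. Combine this with (A.2). *Q.E.D.*

For the remaining lemmas, fix $\varepsilon\in[T^{-1},T^{-1/4}]$ and set

$$\eta\equiv\frac1{\log T},\qquad H\equiv\lceil3\log^2T\rceil,\qquad\rho'\equiv\frac\rho{1-\eta},\qquad\kappa'\equiv\frac\kappa{(1-\eta)^2}.$$

**Lemma A3.** *In case (a), there are $h_0,\ldots,h_H\in[-1,1]$ with $h_0\ge\varepsilon^a/C$ and*

$$\Big|\sum_{n=0}^g\binom gn(1-\rho')^n(\rho')^{g-n}h_n\Big|\le\varepsilon\qquad(1\le g\le H).$$

*In case (b), there is a signed measure $\nu$ on $[\kappa',1]$, with $O(H)$ support points and total variation at most one, whose mass is $h_0\ge\varepsilon^a/C$ and which satisfies $|\int\lambda^gd\nu|\le\varepsilon$ for $1\le g\le H$.*

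**Proof.** Let $a'$ be the value of $a$ at $\rho'$ or $\kappa'$. Let $\mathcal D$ be the disc $\{|\lambda-\rho'|\le1-\rho'\}$ in case (a), and the interval $[\kappa',1]$ in case (b). On the open unit disc minus $\mathcal D$, consider respectively

$$1-\frac{1-\rho'}{\rho'}\,\mathrm{Re}\,\frac{1+\lambda}{1-\lambda}\qquad\text{and}\qquad\frac2\pi\,\mathrm{Re}\arccos u_{\kappa'}(\lambda).$$

Each function is bounded and harmonic, and equals $a'$ at the origin. Apart from the point $\lambda=1$, its boundary values are one on the unit circle and zero on the boundary of $\mathcal D$.

For a polynomial $\Phi$, the maximum principle applied to the subharmonic function $\log|\Phi|$ therefore gives the two-constants inequality

$$|\Phi(0)|\le|\Phi|_1^{a'}\Big(\sup_{\mathcal D}|\Phi|\Big)^{1-a'}.$$

The exceptional boundary point is harmless, since $\log|\Phi|$ is bounded above. Multiplying by $\varepsilon^{a'}$ yields

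$$\varepsilon^{a'}|\Phi(0)|\le\sup_{\mathcal D}|\Phi|+\varepsilon|\Phi|_1.$$

In case (a), write $\Phi(\rho'+(1-\rho')y)=\sum_n\tilde\Phi_ny^n$, so that the supremum is at most $\sum_n|\tilde\Phi_n|$. Apply the Hahn–Banach theorem on real polynomials $\Phi=\sum_g\Phi_g\lambda^g$ of degree at most $H$. It gives numbers $\gamma_g\in[-\varepsilon,\varepsilon]$ such that, for all such $\Phi$,

$$\varepsilon^{a'}\Phi(0)-\sum_{g=0}^H\gamma_g\Phi_g=\begin{cases}\sum_{n=0}^Hh_n\tilde\Phi_n&\text{in case (a)},\\[2pt] \int\Phi\,d\nu&\text{in case (b)},\end{cases}$$

where $|h_n|\le1$ and $\nu$ has total variation at most one.

Taking $\Phi=\lambda^g$ gives the bounds for $g\ge1$. Taking $\Phi=1$ gives $h_0\ge\varepsilon^{a'}-\varepsilon$. This is at least $\varepsilon^a/C$, because $a'=a+O(1/\log T)$, $a<1$ and $T^{-1}\le\varepsilon\le T^{-1/4}$. Finally, Carathéodory's theorem replaces each of the positive and negative parts of $\nu$ by a measure with at most $H+1$ atoms and the same moments of orders $0,\ldots,H$. *Q.E.D.*

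**Lemma A4.** *There are a number $\delta\in[\varepsilon^a(\log T)^{-C},1/2]$, numbers $e_1,\ldots,e_H\in[-\varepsilon,\varepsilon]$, and stationary chains $(K_s,\pi_s)$ for $s\in\{-1,0,1\}$, with the following properties. Each chain has $O(H)$ states, including a distinguished state $o$. Each satisfies the given case of Assumption 1 with parameter $\rho/(1-\eta)$ or $\kappa/(1-\eta)$. Moreover,*

$$(1+s\delta)\,\pi_s(o)=\pi_0(o)\ge1/2,\tag{A.4}$$

$$(1+s\delta)\,K_s^g(o,o)=(1+se_g)\,K_0^g(o,o)\qquad(1\le g\le H).\tag{A.5}$$

**Proof.** *Case (a).* A probability law $f$ on $\{1,\ldots,H+2\}$ defines a chain on $\{0,\ldots,H+1\}$. From $o=0$ it jumps to $n-1$ with probability $f(n)$, and from any other state it moves down by one. Its return time to $o$ has law $f$, so the stationary probability of $o$ is the reciprocal of the mean of $f$. Its $n$-step return probabilities have generating function $1/(1-F(y))$, where $F$ is the generating function of $f$.

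Let $f_0(n)=(H+2)^{-2}$ for $2\le n\le H+2$, and put the remaining mass at $1$. The mean of $f_0$ is at most $3/2$, so $\pi_0(o)\ge2/3$. With $h_n$ from Lemma A3, put

$$h(y)\equiv H^{-5}\sum_{n=0}^Hh_ny^n,\qquad\delta\equiv h(0).$$

For $s=\pm1$, define the power series $F_s$ by

$$\frac{1+s\delta}{1-F_s}=\frac1{1-F_0}+sh.\tag{A.6}$$

Then $F_s(0)=0$ and

$$1-F_s=(1+s\delta)(1-F_0)\big[1+sh(1-F_0)\big]^{-1}.$$

The norm $|\cdot|_1$ is submultiplicative, with $|1-F_0|_1=2$ and $|h|_1=O(H^{-4})$. Expanding the inverse as a geometric series gives $|F_s-F_0|_1=O(H^{-4})$.

For $n\le H$, let $f_s(n)$ be the $n$th coefficient of $F_s$. Choose $f_s(H+1)$ and $f_s(H+2)$ so that $f_s$ has total mass one and mean $(1+s\delta)/\pi_0(o)$. The first $H$ coefficients perturb the mass by $O(H^{-4})$ and the mean by $O(H^{-3})$. Solving the two linear equations shows that the last two values differ from $(H+2)^{-2}$ by $O(H^{-3})$. Hence all $f_s(n)$ are positive, and $f_s$ is a probability law.

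Let $\tilde K_s$ be the chain defined by $f_s$, and set $K_s\equiv\rho'I+(1-\rho')\tilde K_s$. The choice of means gives (A.4). Return probabilities up to time $H$ depend only on $f_s(1),\ldots,f_s(H)$, so (A.6) gives

$$(1+s\delta)\tilde K_s^n(o,o)=\tilde K_0^n(o,o)+sH^{-5}h_n\qquad(0\le n\le H).$$

By stationarity, $K_0^g(o,o)\ge(2\pi_0(o)-1)/\pi_0(o)\ge1/2$. The binomial expansion of $K_s^g$ and Lemma A3 now give (A.5), with $|e_g|\le2H^{-5}\varepsilon$.

*Case (b).* Push the measure of Lemma A3 forward under $\lambda\mapsto(1-\eta)\lambda$, and again call it $\nu$. It retains its mass and its moment bounds, and is supported on $[\kappa/(1-\eta),1-\eta]$. Let $\tau_0$ be $|\nu|/2$ plus an atom at $1$ that makes the total mass one. Put

$$\delta\equiv h_0/2,\qquad\tau_s\equiv\frac{\tau_0+s\nu/2}{1+s\delta}.$$

Each $\tau_s$ is a finitely supported probability measure, and $(1+s\delta)\tau_s(\{1\})=\tau_0(\{1\})\ge1/2$.

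Let $\mathcal J$ be the matrix of multiplication by $\lambda$ in the basis of orthonormal polynomials of $\tau_s$, taken with positive leading coefficients. Let $o$ index the constant polynomial. The matrix is symmetric and tridiagonal, with positive entries on its three diagonals. Its eigenvalues are the atoms of $\tau_s$, and $\mathcal J^g(o,o)=\int\lambda^gd\tau_s$.

By the Perron–Frobenius theorem, the eigenvalue $1$ has a positive unit eigenvector $v$. Then

$$K_s(y,y')\equiv\mathcal J(y,y')\,v(y')/v(y)$$

is a Markov kernel that is reversible for $\pi_s(y)\equiv v(y)^2$. Its eigenvalues are at least $\kappa/(1-\eta)$, and $K_s^g(o,o)=\int\lambda^gd\tau_s$. Letting $g\to\infty$ gives $\pi_s(o)=\tau_s(\{1\})$, which proves (A.4). Since $K_0^g(o,o)\ge1/2$, (A.5) holds with $e_g\equiv\int\lambda^gd\nu\,/\,(2K_0^g(o,o))$. *Q.E.D.*

We now turn these chains into markets. Fix any two return laws $G_0,G_1$, and put $G_x\equiv(1-x)G_0+xG_1$ and $x_0\equiv1/H$. The hidden state is a pair $(s,y)$. At each date, independently with probability $\eta$, it is *refreshed*: $s$ is drawn from a fixed law and $y$ is drawn from $\pi_s$. Otherwise $s$ is unchanged and $y$ moves according to $K_s$. The refresh law is stationary for this chain, and we start from it. Returns have law $G_{x_0(1+s\delta)}$ when $y=o$, and law $G_0$ otherwise. Three laws for $s$ define three models:

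- Model I has $s=0$.
- Model II has $s=\pm1$ with equal probabilities.
- Model III has $s=1$.

**Lemma A5.** *The three models satisfy (2.1), the given case of Assumption 1, and Assumption 2(i). Their laws for $(R_1,\ldots,R_T)$ satisfy*

$$\mathrm{TV}(\mathrm I,\mathrm{II})\le C\sqrt T(H\varepsilon)^2+T^{-2},\qquad\mathrm{TV}(\mathrm I,\mathrm{III})\le C\sqrt TH\varepsilon+T^{-2}.$$

**Proof.** Condition (2.1) holds by construction. The kernel is $(1-\eta)\bigoplus_sK_s+\eta\Pi$, where $\Pi$ draws from the stationary law. In case (a), its diagonal entries are at least $\rho$. In case (b), it is self-adjoint, and its autocorrelations are at least $\kappa$ because $\Pi$ annihilates centered functions. After a refresh, the future has the stationary law and is independent of the past. Hence $\mathrm{mix}(h)\le(1-\eta)^h$.

Generate each return in two stages: draw a label $X_t\sim\mathrm{Bernoulli}(x)$, where $x$ is determined by the state, and then draw $R_t\sim G_{X_t}$. The second stage is the same in all models. It therefore suffices to compare the joint laws of the labels and the refresh dates.

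The refresh dates have the same law in all models. Given these dates, the sample splits into at most $T$ independent blocks. Within a block, $s$ is fixed and $y$ is a stationary $K_s$-chain. The probability that some block is longer than $H$ is at most $T(1-\eta)^H\le T^{-2}$.

Consider a block of length at most $H$. For a set $\mathcal T$ of its dates, let $\mathcal A_s(\mathcal T)$ be the probability, given $s$, that $X_t=1$ for all $t\in\mathcal T$. Thus $\mathcal A_s(\varnothing)=1$. If $\mathcal T$ is nonempty with successive gaps $g_i$, then (A.4) and (A.5) give

$$\mathcal A_s(\mathcal T)=\big(x_0(1+s\delta)\big)^{|\mathcal T|}\,\pi_s(o)\prod_iK_s^{g_i}(o,o)=\mathcal A_0(\mathcal T)\prod_i(1+se_{g_i}).$$

Let $\mathcal A$ be the average of $\mathcal A_s$ over $s$ in Model II or III. Then $|\mathcal A/\mathcal A_0-1|\le\zeta$ for every $\mathcal T$, with $\zeta$ as follows. In Model III, we may take $\zeta=e^{H\varepsilon}-1\le2H\varepsilon$. In Model II, the terms of odd degree in the $e_g$ cancel, so we may take $\zeta=\cosh(H\varepsilon)-1\le(H\varepsilon)^2$.

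By inclusion–exclusion, the probability that the labels equal one *exactly* on $\mathcal T$ is

$$\sum_{\mathcal T'\supseteq\mathcal T}(-1)^{|\mathcal T'\setminus\mathcal T|}\mathcal A(\mathcal T').$$

In Model I, the labels are independent given the states, with success probabilities at most $x_0$. This has two consequences. First, the displayed probability differs from its value in Model I by at most

$$\zeta\sum_{\mathcal T'\supseteq\mathcal T}\mathcal A_0(\mathcal T')\le\zeta(1+x_0)^H\mathcal A_0(\mathcal T)\le e\zeta\,\mathcal A_0(\mathcal T).$$

Second, its value in Model I is at least $(1-x_0)^H\mathcal A_0(\mathcal T)\ge\mathcal A_0(\mathcal T)/4>0$.

The likelihood ratio of a block is therefore within $4e\zeta$ of one. Its Kullback–Leibler divergence is at most its chi-square divergence, which is at most $(4e\zeta)^2$. Summing over the independent blocks and applying Pinsker's inequality bounds the conditional total variation distance by $4e\zeta\sqrt T$. Adding the probability of a long block completes the proof. *Q.E.D.*
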